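# The Exceptional Set of the Regularity Index at Lebesgue Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularity index of a probability measure at a Lebesgue point is the exponent of the first correction term in the expansion of its ball averages. Its classical value is 2. We ask how large the set of points can be at which the index exists and takes another value. Balls are Euclidean and the measure on $\mathbb R^d$ is arbitrary. For $d=1$ and $d=2$ we show that this set has packing dimension at most $d-1$, which is sharp. For every $d$ its Hausdorff dimension is at most $d-c_d$, where $c_d>0$ depends only on $d$. The sharp bound $d-1$ holds in every dimension for the points at which the remainder is smaller than the correction term by a power of the radius. Whether this last restriction can be removed for $d\ge3$ is left open.

**Index Terms** — Lebesgue point, regularity index, Hausdorff dimension, packing dimension, propagation of smallness, nearest neighbor density estimation.

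**AMS Classification**: 28A15, 28A78, 62G05.

## 1 Introduction

### 1.1 Motivations

Let $\mu$ be a Borel probability measure on $\mathbb R^d$ and $\lambda$ the Lebesgue measure. Let $B(x,\delta)$ be the open Euclidean ball with center $x$ and radius $\delta$, and set $V_d=\lambda(B(0,1))$ and
$$\varphi_\delta(x)=\frac{\mu(B(x,\delta))}{\lambda(B(x,\delta))}.$$
Building on Berlinet and Levallois [3], Beirlant, Berlinet and Biau [2] consider the points $x$ at which
$$\varphi_\delta(x)=f(x)+C_x\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x})\quad\text{as }\delta\downarrow0,\tag{1.1}$$
with $f(x)$ finite, $C_x\ne0$ and $\alpha_x>0$. They call $\alpha_x$ the *regularity index*, estimate it, and use it to tune the nearest neighbor density estimator. Their central limit theorem for the index assumes the longer expansion
$$\varphi_\delta(x)=f(x)+C_x\delta^{\alpha_x}+D_x\delta^{\beta_x}+\mathrm o(\delta^{\beta_x}),\qquad\beta_x>\alpha_x.\tag{1.2}$$
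Berlinet and Servien later used the index to decide when the density estimator has a limit law [4], and studied an empirical estimator of it [5].

In these works the point $x$ is fixed. A $C^2$ density has index 2 wherever its Laplacian is non-zero, and the purpose of (1.1) is to go beyond this case. Yet each example in [2] exhibits another index at a single point. We therefore ask about the size of the *exceptional set*
$$\mathcal E(\mu)=\{x:\ (1.1)\text{ holds with }\alpha_x\ne2\}.$$
Can a rough density have index $1/2$ on a Cantor subset of the line of positive dimension? Can a planar density have index 1 along a snowflake curve? Both answers are negative. For every $\mu$, with $\alpha_x$ and $C_x$ free to vary with $x$, we prove the following.

- For $d=1,2$, the packing dimension of $\mathcal E(\mu)$ is at most $d-1$ (Theorem 3.1).
- For every $d$, its Hausdorff dimension is at most $d-c_d$, with $c_d>0$ depending only on $d$ (Theorem 2.1).
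- For every $d$, the points of $\mathcal E(\mu)$ that satisfy (1.2) form a set of packing dimension at most $d-1$ (Corollary 2.1).

We know of no earlier bound on the dimension of $\mathcal E(\mu)$. The closest statement in spirit is Marstrand's theorem [12] on the leading term: if $\mu(B(x,\delta))/\delta^s$ has a positive finite limit on a set of positive $\mu$-measure, then $s$ is an integer. On the line, Stein and Zygmund [16] pass from conditions on symmetric differences to ordinary regularity, but only outside a Lebesgue null set. Agranovsky and Quinto [1] describe the centers at which all circular means of a compactly supported planar function vanish exactly.

Our starting point is the following observation. A suitable smoothing of $\mu$ at scale $r$ is locally almost constant on pieces of $\mathcal E(\mu)$, while its Laplacian is not small there. Analytic functions that are uniformly bounded in a complex neighborhood cannot behave in this way on a set of dimension above $d-1$.

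The difficulty is that no such bound is given. Condition (1.1) implies no Hölder property [2, Paragraph 1.2]. Away from $\mathcal E(\mu)$ the smoothed measure is only bounded by a negative power of $r$, whereas the relative error in (1.1) may decay arbitrarily slowly. Most of the work consists in finding a place where the smoothed measure is bounded.

For this we borrow ideas from several sources. Complexification is used as in Donnelly and Fefferman [7], and the dichotomy on Hausdorff contents in Section 2 is modeled on Bourgain's bound for the dimension of harmonic measure [6]. Propagation of smallness from sets of dimension above $d-1$ is known in much greater generality (Logunov and Malinnikova [11], and Zhu [18] for smaller planar sets). We need finer information on its exponent than those statements provide, and in the plane we obtain it by comparison with a complex polynomial.

Section 2 treats arbitrary dimensions, and Section 3 the line and the plane. Two technical propositions are proved in Section 4.

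### 1.2 Examples

• Let $\mu$ be a probability measure on $\mathbb R$, and $\tilde\mu$ its product with the uniform law on $[0,1]^{d-1}$. For $y\in(0,1)^{d-1}$ and small $\delta$, Fubini's theorem gives
$$\tilde\varphi_\delta(x,y)=\frac2{V_d}\int_{\{t\in\mathbb R^{d-1}:\,|t|<1\}}\sqrt{1-|t|^2}\;\varphi_{\delta\sqrt{1-|t|^2}}(x)\,dt.\tag{1.3}$$
Hence (1.1) and (1.2) pass from $x$ to $(x,y)$, with the same exponents.

• The density $c(1+|t|^\alpha)$ on $[-1,1]$ satisfies $\varphi_\delta(0)=c+c\delta^\alpha/(\alpha+1)$. By (1.3), every $\alpha>0$ occurs on a piece of hyperplane with no remainder at all. Adding a term $|t|^\beta$, $\beta>\alpha$, gives the same example under (1.2). So the bound $d-1$ cannot be lowered.

• The exceptional set can be uncountable on the line, even under (1.2). Write $\nabla_h^2g(x)=g(x+h)+g(x-h)-2g(x)$ and $q(t)=-\operatorname{sgn}(t)\operatorname{dist}(t,2\mathbb Z)$. The function $|t|+q(t)$ has second difference $2h$ at both $0$ and $1$, for all $h>0$.

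Starting from $g_0(t)=|t|$ and $A_0=\{0\}$, we construct continuous piecewise affine functions $g_n$ and finite sets $A_n$ such that
$$|\nabla^2_hg_n(x)-2h|\le(1-2^{-n})h^3\qquad(x\in A_n,\ h>0).$$
Choose $\ell$ so that the intervals $[x-\ell,x+\ell]$, $x\in A_n$, are disjoint and $g_n(t)-|t-x|$ is affine on each. Let $\eta=\ell/(2m)$, with $m$ a positive integer. Obtain $g_{n+1}$ by adding $\eta\,q((t-x)/\eta)$ on each interval, and put $A_{n+1}=A_n\cup(A_n+\eta)$. On $A_{n+1}$ the second differences equal $2h$ for $h\le\ell/2$. For $h\ge\ell/2$ they differ from the previous ones by $\mathrm O(\eta)$. The induction thus continues for large $m$, and we also require $\eta\le2^{-n-2}$.

The uniform limit $g$ satisfies $|\nabla_h^2g-2h|\le h^3$ on the closure $A$ of $\bigcup A_n$, which is a perfect subset of $[0,1/2]$. For the density $f(t)=c(1+g(t)+t^2)$ on $[-1,1]$ we get
$$\varphi_\delta(x)=f(x)+\tfrac c2\,\delta+\tfrac c3\,\delta^2+\mathrm O(\delta^3),\qquad x\in A.$$
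By (1.3), the exceptional set in $\mathbb R^d$ need not have $\sigma$-finite $(d-1)$-dimensional Hausdorff measure.

### 1.3 Application to nearest neighbor density estimation

For a compactly supported density with $f(x)>0$, the number of neighbors given by [2, Corollary 3.1] is proportional to $n^{2\alpha_x/(d+2\alpha_x)}$. Suppose that $x$ is drawn from a law that does not charge sets of Hausdorff dimension at most $d-c_d$, for instance from the density itself. By Theorem 2.1, almost surely either (1.1) fails at $x$ or this number has the classical order $n^{4/(d+4)}$. The other indices can describe modes, ridges and similar thin features. They cannot describe a density that is rough throughout a region.

## 2 The exceptional set in arbitrary dimension

The letter $C$ denotes constants depending only on $d$. Constants $K$ may also depend on the set $E$ below and on parameters fixed at the start of a proof, but never on the scale or the location. Cubes are half-open with sides parallel to the axes. A cube $Q$ has center $x_Q$ and side $\ell(Q)$, and $\Lambda Q$ is the concentric cube of side $\Lambda\ell(Q)$. We write
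$$D(x,t)=\{z\in\mathbb C^d:\max_i|z_i-x_i|\le t\}.$$
We use Mattila [13] for dimensions, the Hausdorff content $\mathcal H^s_\infty$ and Frostman's lemma, and Ransford [15] for subharmonic functions.

### 2.1 Smoothing the measure

Call a bounded set $E\subset\mathcal E(\mu)$ *uniform* if there are $b\ge3$ and a bounded non-decreasing function $\omega$, with $\omega(0+)=0$, such that for all $x\in E$ and all $\delta>0$,
$$\alpha_x,\ |\alpha_x-2|,\ |C_x|\in[1/b,b],\qquad|\varphi_\delta(x)-f(x)-C_x\delta^{\alpha_x}|\le\omega(\delta)\delta^{\alpha_x}.\tag{2.1}$$
Since $\varphi_\delta(x)$ is Borel in $x$ and left-continuous in $\delta$, the set $\mathcal E(\mu)$ and the functions $f(x),\alpha_x,C_x$ on it are Borel. At each point the remainder divided by $\delta^{\alpha_x}$ is bounded on $(0,\infty)$. By Egorov's theorem, *a finite Borel measure that charges $\mathcal E(\mu)$ charges a compact uniform set.* After shrinking this set and translating $\mu$, we may suppose that it lies in $[0,1)^d$.

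A real $C^\infty$ function $u$ on $\mathbb R^d$ is called *admissible* if
$$u^*=\sup_{j\ge0}|\Delta^ju|$$
is bounded. The next proposition is the only place where $\alpha_x\neq2$ is used.

**Proposition 2.1** *Let $E$ be uniform. There are $c,\kappa\in(0,1)$ and $K,r_0>0$ such that, for every $x_0\in E$ and $r<r_0$, some admissible function $u$ satisfies $u^*\le r^{-K}$ on $\mathbb R^d$ and*
$$u^*\le1,\qquad|\Delta u|\ge\kappa^2,\qquad|u-\kappa|\le\varepsilon(r):=K\big(\omega(r^c)+r^c\big)$$
*on the set $F=r^{-1}\big(E\cap B(x_0,\sqrt r)\big)$.*

**Proof of Proposition 2.1** Let $g(y)=\tilde g(|y|)$ be a radial Schwartz function with integral zero. By Fubini's theorem,
$$A_rg(x):=r^{-d}\int g\Big(\frac{x-y}r\Big)d\mu(y)=-V_d\int_0^\infty\tilde g'(t)\,t^d\varphi_{rt}(x)\,dt.$$
Insert (2.1) and split the integral of the remainder at $t=r^{-1/2}$. This gives
$$A_rg(x)=C_xr^{\alpha_x}\Big[I(g,\alpha_x)+\mathrm O\big(\omega(\sqrt r)+r\big)\Big],\qquad I(g,\alpha)=\frac{d+\alpha}d\int g(y)|y|^\alpha dy,\tag{2.2}$$
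uniformly for $x\in E$ and for $g$ in a bounded subset of the Schwartz space.

The heat kernel $G_t$ satisfies $\int G_t(y)|y|^\alpha dy=m_\alpha t^{\alpha/2}$ with $m_\alpha>0$. Differentiating in $t$, we find
$$\int\Delta G_1(y)|y|^\alpha dy=\frac{\alpha}2m_\alpha,\qquad\int\Delta^2G_1(y)|y|^\alpha dy=\frac{\alpha(\alpha-2)}4m_\alpha.$$
Both numbers stay away from zero for the exponents allowed by (2.1). This remains true if we truncate the Fourier transform of $G_1$ by a smooth radial cutoff far from the origin, and then dilate. We thus obtain a real radial Schwartz function $\chi$, with spectrum in $\{|\xi|\le1/2\}$, such that $I(\psi_0,\alpha_x)$ and $I(\psi_1,\alpha_x)$ stay away from zero on $E$, where $\psi_j=\Delta^{j+1}\chi$. As $\hat\psi_j=(-|\xi|^2)^{j+1}\hat\chi$, the sequence $(\psi_j)$ is bounded in the Schwartz space.

Put $p_t(x)=C_xI(\psi_0,\alpha_x)t^{\alpha_x}$ and $c=1/(8(b+d+2))$. Let $x\in E\cap B(x_0,\sqrt r)$ and $t\in\{r^{2c},r^{4c}\}$. The function $A_t\psi_0$ has Lipschitz constant at most $Kt^{-d-1}$, and $|p_t(x_0)|\ge t^b/K$. Therefore
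$$|A_t\psi_0(x)-A_t\psi_0(x_0)|\le Kt\,|p_t(x_0)|,$$
and (2.2) yields
$$p_t(x)/p_t(x_0)=1+\mathrm O\big(\omega(r^c)+r^c\big).\tag{2.3}$$
The logarithm of this ratio is affine in $\log t$. By extrapolation from the two values of $t$, (2.3) also holds at $t=r$.

Define $u(y)=\kappa A_r\psi_0(ry)/p_r(x_0)$. Then $\Delta^ju(y)=\kappa A_r\psi_j(ry)/p_r(x_0)$, so $u^*\le Kr^{-d-b}$. For $x/r\in F$, (2.2) and (2.3) give, uniformly in $j$,
$$\Delta^ju(x/r)=\kappa\Big[\frac{I(\psi_j,\alpha_x)}{I(\psi_0,\alpha_x)}+\mathrm O\big(\omega(r^c)+r^c\big)\Big].$$
It remains to take $\kappa$ and $r_0$ small. ■

### 2.2 Dimension bounds

**Theorem 2.1** *For every $d\ge1$ there is $c_d>0$ such that every Borel probability measure $\mu$ on $\mathbb R^d$ satisfies*
$$\dim_H\mathcal E(\mu)\le d-c_d.$$

The proof rests on the following facts, which are established in Section 4. Part (**C**) is an inequality of the type proved in [11].

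**Proposition 2.2** *There are an odd integer $\Lambda\ge3$ and $\gamma\in(0,1)$, depending only on $d$, with the following properties. Let $u$ be admissible, let $Q$ be a cube of side $R\ge1$, and set*
$$a(Q)=\log^+\sup_{\Lambda Q}u^*,\qquad N(Q)=a(Q)+\Lambda R.$$

(**A**) *The functions $\Delta^ju$ extend to entire functions on $\mathbb C^d$, and $u^*\le e^{N(Q)}$ on $D(x_Q,6R)$.*

(**B**) *Cut $Q$ into subcubes of side $\rho R$, where $1/\rho\ge8$ is an integer.*

(i) *At most $CN(Q)\rho^{1-d}\log(1/\rho)$ subcubes contain a point $x$ with $u^*(x)\le1$ and $\sup_{D(x,2\rho R)}u^*\ge4$.*

(ii) *If $u$ and $F$ come from Proposition 2.1 and $2d\,\varepsilon(r)\le(\kappa\rho R)^2$, then $F$ meets at most $KN(Q)\rho^{1-d}\log^2(1/\rho)$ subcubes.*

(**C**) *If $u^*\le1$ on a set $A\subset Q$ with $\mathcal H^{d-1/2}_\infty(A)\ge3^{-d}R^{d-1/2}/4$, then $u^*\le e^{(1-\gamma)N(Q)}$ on $Q$.*

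Note that $a(Q')\le a(Q)$ whenever $Q'\subset Q$.

**Proof of Theorem 2.1** Let $q=3^{-d}/8$. Choose a multiple $L\ge9$ of 3 so large that
$$\eta:=(1-\gamma)^{\lfloor L/(3\Lambda)\rfloor}\quad\text{satisfies}\quad\eta^q\le L^{-2}.$$
Define $s_0$ by $L^{s_0}=L^d-1/2$, and let $s=(d+s_0)/2<d$. Then $L^{d-s_0}\le2$ and $s_0\ge d-1/2$. We prove the theorem with $c_d=d-s$.

Suppose that $\dim_H\mathcal E(\mu)>s$. By Frostman's lemma there are a uniform set $E\subset[0,1)^d$ and a non-zero measure $\nu$ on $E$ such that $\nu(Q)\le\ell(Q)^s$ for every cube $Q$.

*Step 1: full cubes.* For an $L$-adic cube $Q\subset[0,1)^d$, let $\mathcal M(Q)$ be the infimum of $\sum\ell(Q_i)^{s_0}$ over the covers of $E\cap Q$ by $L$-adic cubes $Q_i\subset Q$. Then
$$\mathcal M(Q)=\min\Big(\ell(Q)^{s_0},\sum_{Q'\text{ child of }Q}\mathcal M(Q')\Big),\qquad\nu(Q)\le\ell(Q)^{s-s_0}\mathcal M(Q).\tag{2.4}$$
Call $Q$ *full* if $\mathcal M(Q)=\ell(Q)^{s_0}$. Every child $Q'$ of a full cube satisfies
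$$\mathcal M(Q')\ge\ell(Q)^{s_0}-(L^d-1)\ell(Q')^{s_0}=\tfrac12\ell(Q')^{s_0}.\tag{2.5}$$
Rescale $Q'$ to have side 1. A set of diameter $t\le1$ meets at most $(3t/\ell)^d$ of the $L$-adic cubes of side $\ell$, where $\ell<t\le L\ell$. Moreover $(3t/\ell)^d\ell^{s_0}\le2\cdot3^dt^{d-1/2}$. Hence (2.5) implies
$$\mathcal H_\infty^{d-1/2}(E\cap Q')\ge3^{-d}\ell(Q')^{d-1/2}/4.\tag{2.6}$$

*Step 2: choice of a chain.* Call the step from $Q$ to a child $Q'$ *good* if $Q$ is full and $Q'$ lies in the concentric cube of side $\ell(Q)/3$. Let $g(Q)$ count the good steps from $[0,1)^d$ down to $Q$, and put $\beta=1-\frac12(3/L)^d$. For every $Q$,
$$\sum_{Q'\text{ child of }Q}\mathcal M(Q')\beta^{g(Q')}\le\mathcal M(Q)\beta^{g(Q)}.$$
If $Q$ is not full, this follows from (2.4). If $Q$ is full, it follows from $L^d-(1-\beta)(L/3)^d=L^{s_0}$.

Summing over the cubes of generation $n$, we have $\sum\mathcal M(Q)\beta^{g(Q)}\le1$, while $\sum\mathcal M(Q)\ge\nu(E)L^{n(s-s_0)}$. So one of them, say $Q_n$, has $\beta^{g(Q_n)}\le KL^{-n(s-s_0)}$. Since $\beta\ge\exp(-3^dL^{-d})$ and $L^{s_0-s}\le\exp(-L^{-d}/4)$, we get $g(Q_n)\ge2qn-K$.

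Let $Q_j$ be the ancestors of $Q_n$. As in Pliss's lemma [14], take the first index $J\le n$ that maximizes $g(Q_j)-qj$. Then $J\ge qn-K$, the step into $Q_J$ is good, and
$$g(Q_J)-g(Q_j)\ge q(J-j)\qquad(j\le J).\tag{2.7}$$

*Step 3: boundedness on $Q_J$.* Apply Proposition 2.1 with $r=L^{-J}$ and $x_0\in E\cap Q_J$. Let $j_0=\lceil3J/4\rceil$, so that $Q_{j_0}\subset B(x_0,\sqrt r)$ for large $n$. Put $a_j=a(Q_j/r)$, where $Q/r=\{x/r:x\in Q\}$. We have $a_{j_0}\le KJ$ and $a_{j+1}\le a_j$.

Suppose that $j_0\le j<J$ and that the step from $Q_j$ to $Q_{j+1}$ is good. By (2.6), Proposition 2.2 (**C**) applies to all children of $Q_j/r$. So every child $Q'$ with $\Lambda Q'\subset Q_j/r$ satisfies
$$a(Q')\le(1-\gamma)\max_{Q''}a(Q'')+\Lambda L^{J-j},$$
where $Q''$ runs over the children contained in $\Lambda Q'$. Starting from $Q_{j+1}/r$, we can iterate this inequality $\lfloor L/(3\Lambda)\rfloor$ times without leaving $Q_j/r$. Thus $a_{j+1}\le\eta a_j+KL^{J-j}$. By (2.7) and the choice of $L$,
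$$a_J\le KJL^{-2(J-j_0)}+K\sum_{j=j_0}^{J-1}L^{J-j}L^{-2(J-j-1)}\le K.$$

*Step 4: conclusion.* Fix $\rho=L^{-i}$ with $i\geq 1$. For large $n$, Proposition 2.2 (**B**)(ii) applies to the unit cube $Q_J/r$. Together with (2.5) it gives
$$\tfrac12\le r^{-s_0}\mathcal M(Q_J)\le K\rho^{s_0+1-d}\log^2(1/\rho).$$
The constant does not depend on $i$, and $s_0>d-1$. This is a contradiction for large $i$. ■

A weak rate in (1.1) already gives an explicit bound. For $p>0$, let $\mathcal E_p(\mu)$ be the set of $x\in\mathcal E(\mu)$ at which the remainder in (1.1) is $\mathrm O(\delta^{\alpha_x}|\log\delta|^{-p})$.

**Theorem 2.2** *For every Borel probability measure $\mu$ on $\mathbb R^d$ and every $p>0$,*
$$\dim_P\mathcal E_p(\mu)\le d-1+\frac2{p+2}.$$

**Proof of Theorem 2.2** The set $\mathcal E_p(\mu)$ is a countable union of uniform sets with $\omega(\delta)=b\max(1,\log(1/\delta))^{-p}$. Let $E$ be one of them, and let $s>d-1+2/(p+2)$. It suffices to show that the upper box dimension of $E$ is at most $s$.

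Let $Q$ be a cube of small side $\ell$ that contains a point $x_0\in E$. Apply Proposition 2.1 with $r=\ell/R$, where $R=\log(1/\ell)$. Then
$$Q\subset B(x_0,\sqrt r),\qquad N(Q/r)\le KR,\qquad\varepsilon(r)\le KR^{-p}.$$
Hence Proposition 2.2 (**B**)(ii) applies with $1/\rho=m(\ell):=\lfloor R^{1+p/2}/K_1\rfloor$, for a large constant $K_1$. With $m=m(\ell)$, the set $E$ meets at most $KRm^{d-1}\log^2m$ of the $m^d$ subcubes of $Q$. For small $\ell$ this number is at most $m^s$.

Start from a small $\ell_0$ and put $\ell_{i+1}=\ell_i/m(\ell_i)$. By induction $E$ is covered by $K\ell_i^{-s}$ cubes of side $\ell_i$. Since $\log\ell_{i+1}/\log\ell_i\to1$, the bound on the box dimension follows. ■

Letting $p\to\infty$ gives the next statement.

**Corollary 2.1** *The points $x\in\mathcal E(\mu)$ at which the remainder in (1.1) is $\mathrm O(\delta^{\beta_x})$ for some $\beta_x>\alpha_x$ form a set of packing dimension at most $d-1$. This applies in particular under (1.2).*

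## 3 The sharp bound on the line and in the plane

**Theorem 3.1** *Let $d\in\{1,2\}$. Every Borel probability measure $\mu$ on $\mathbb R^d$ satisfies*
$$\dim_P\mathcal E(\mu)\le d-1.$$

A set of dimension slightly above 1 need not produce any full cubes, so another way to reduce $a(Q)$ is needed. It comes from the next proposition, proved in Section 4. Polynomials are taken in the variable $z=y_1+iy_2$ of the real plane, whereas $D(x,t)$ remains a subset of $\mathbb C^2$.

**Proposition 3.1** *Let $d=2$, let $u$ be admissible, and let $Q$ be a square of side $R\ge1$. Put $N=N(Q)$ and let $0<\rho\le1/8$. Suppose that $S\subset\overline Q$ is an infinite compact set and that $u^*\le4$ on $D(x,\rho R)$ for every $x\in S$. Then there is a complex polynomial $P$ of degree at most $3N$ such that $|P|\le1$ on $S$ and*
$$\log^+u^*\le\log^+|P|+C\Big(R+\log\frac N\rho\Big)\log\frac N\rho\qquad\text{on }B(x_Q,5R).$$

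The error term is almost linear in $R$. This is what makes 1 the critical dimension in the following proof.

**Proof of Theorem 3.1** The case $d=1$ follows from the case $d=2$. Indeed, (1.3) gives $\mathcal E(\mu)\times(0,1)\subset\mathcal E(\tilde\mu)$, and $\dim_P(A\times B)\ge\dim_PA+\dim_HB$ (Tricot [17]).

Let $d=2$ and suppose that $\dim_P\mathcal E(\mu)>1$. A Borel set of infinite $s$-dimensional packing measure contains a compact set on which this measure is positive and finite (Joyce and Preiss [9]). So there is a uniform set $E\subset[0,1)^2$ whose upper box dimension exceeds $1+8\tau$, for some $\tau\in(0,1/8)$. Fix an integer $L\ge\max(8,\Lambda)$ with $L^\tau\ge C_0\log L$, where $C_0$ is a sufficiently large absolute constant.

*Step 1: a homogeneous tree.* For infinitely many $n$, the set $E$ meets at least $L^{(1+8\tau)n}$ of the $L$-adic squares of generation $n$. We prune the tree formed by these squares and their ancestors, successively for $j=n-1,\dots,0$. Sort the squares of generation $j$ according to the interval $[2^k,2^{k+1})$ that contains their number of remaining children. Keep the class with the most children in total, and keep exactly $M_j=2^k$ children of each of its members.

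Each stage divides the number of leaves by at most $2(1+2\log_2L)\le L^\tau$. In the final tree every square of generation $j$ has $M_j$ children, and
$$h(j):=\log_L(M_0\cdots M_{j-1})\quad\text{satisfies}\quad h(n)\ge(1+7\tau)n.$$
From now on, children and descendants are taken in this tree.

*Step 2: choice of a generation.* Let $\phi(j)=h(j)-(1+3\tau)j$ and $\bar\phi(j)=\max_{k\le j}\phi(k)$. Both functions have increments at most 1, and $\bar\phi(n)\ge4\tau n$. Let $J$ minimize $\bar\phi(j)-\tau j$ over the integers of $[\tau n,n]$. This quantity is at most $\tau n+1$ at $j=\lceil\tau n\rceil$, and at least $2\tau n$ for $j\ge(1-\tau)n$. Hence $\tau n\le J\le(1-\tau)n$ for large $n$.

For $1\le i\le n-J$, let $J_i$ be the first index at which $\phi$ takes the value $\bar\phi(J+i)$. This value is at least $\bar\phi(J)+\tau i$, so
$$J+\tau i\le J_i\le J+i,\qquad h(J_i)-h(j)\ge(1+3\tau)(J_i-j)\quad(j\le J_i).\tag{3.1}$$
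In particular $h(J+i)-h(J)\ge\tau i$. Since $J_1=J+1$, we also have $h(J)-h(j)\ge(1+3\tau)(J-j)-1$ for $j\le J$.

Define
$$\Sigma_j=\sum_{k=j}^nL^{h(j)-h(k)},\qquad\theta_j=\frac{\Sigma_j-1}{\Sigma_j}=\frac{\Sigma_{j+1}}{M_j\Sigma_j}\in\Big[\frac1{1+L^2},1\Big].$$
Then $\Sigma_J\le\sum_{i\ge0}L^{-\tau i}\le2$. The product of the $\theta_k$ telescopes:
$$\prod_{k=j}^{J-1}\theta_k=L^{h(j)-h(J)}\frac{\Sigma_J}{\Sigma_j}\le2L\cdot L^{-(1+3\tau)(J-j)}.\tag{3.2}$$

*Step 3: passing to a child.* Let $r=L^{-J}$ and $j_0=J-\lceil\log_LJ\rceil$. Choose a square $Q_{j_0}$ of generation $j_0$ in the tree, and apply Proposition 2.1 at a point $x_0\in E\cap Q_{j_0}$. For large $n$ we have $Q_{j_0}\subset B(x_0,\sqrt r)$. We now replace all squares by their images under $x\mapsto x/r$. Generation $j$ then has side $R_j=L^{J-j}$, and every descendant of $Q_{j_0}$ meets $F$.

We claim that every square $Q\subset Q_{j_0}$ of the tree, of generation $j<J$, has a child $Q'$ with
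$$a(Q')\le L^\tau\theta_j\,a(Q)+KR_j^{1+\tau}.\tag{3.3}$$
Write $R=R_j$ and $N=N(Q)$, so that $\max(3,R)\le N\le KJ$. Let $i=\lceil K_1\log N\rceil$, which is at most $n-J$ for large $n$, and let $\rho=L^{j-J_i}$. Then $\rho\le L^{-\tau i}$ and $\log(1/\rho)\le K\log N$.

By (3.1), $Q$ has at least $\rho^{-1-3\tau}$ descendants of generation $J_i$. Discard those counted in Proposition 2.2 (**B**)(i). Their number is at most $CN\rho^{-1}\log(1/\rho)$, which is at most half of the total if $K_1$ is large. Let $S$ be the union of the closures of the others. Each of these contains a point of $F$, so $u^*\le4$ on $D(x,\rho R)$ for all $x\in S$. Let $P$ be given by Proposition 3.1.

Let $\nu$ be the normalized Lebesgue measure on $S$. For $j<k\le J_i$, a square of generation $k$ has mass at most $2L^{h(j)-h(k)}$. A disc of radius at most $4\Lambda R_k$ therefore has mass at most $CL^{h(j)-h(k)}$. Also, the density of $\nu$ is at most $2L^{h(j)-h(J_i)}R_{J_i}^{-2}$. With $t_1=2\Lambda R_{j+1}$, it follows that for every point $\zeta$ of the plane,
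$$\int_0^{2t_1}\nu(B(\zeta,t))\frac{dt}t\le C(\Sigma_j-1)\log L.\tag{3.4}$$

The function $\log^+|P|$ is subharmonic, non-negative and zero on $S$. Its Riesz measure $\sigma$ has total mass $\deg P\le3N$. For $x\in S$, Poisson's inequality and Jensen's formula give
$$\sup_{B(x,t_1)}\log^+|P|\le\frac3{2\pi}\int_0^{2\pi}\log^+|P(x+2t_1e^{\mathrm i\vartheta})|\,d\vartheta=3\int_0^{2t_1}\sigma(B(x,t))\frac{dt}t.$$
Integrate with respect to $\nu$, and use Fubini's theorem and (3.4). We find $x\in S$ for which the left side is at most $CN(\Sigma_j-1)\log L$.

Let $Q'$ be a child whose closure contains $x$. Then $\Lambda Q'\subset B(x,t_1)\cap B(x_Q,5R)$, and so
$$a(Q')\le CN(\Sigma_j-1)\log L+K(R+\log N)\log N.$$
We also have $a(Q')\le N$, and $\min(1,\Sigma_j-1)\le2\theta_j$. Hence the first term may be replaced by $C\theta_jN\log L$. By Young's inequality the second is at most $N/(1+L^2)+KR^{1+\tau}\le\theta_jN+KR^{1+\tau}$. Since $N=a(Q)+\Lambda R$, the choice of $L$ gives (3.3).

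*Step 4: conclusion.* Starting from $Q_{j_0}$, choose children by (3.3) down to a unit square $Q_J$. As $a(Q_{j_0})\le KJ\le KR_{j_0}$, we obtain from (3.2)
$$a(Q_J)\le K\sum_{j=j_0}^{J}L^{(1+\tau)(J-j)}L^{-(1+2\tau)(J-j)}\le K.$$
Fix $i\ge1$ and let $\rho=L^{J-J_i}\in[L^{-i},L^{-\tau i}]$. For large $n$, Proposition 2.2 (**B**)(ii) applies to $Q_J$. Comparing it with (3.1), we get
$$\rho^{-1-3\tau}\le K\rho^{-1}\log^2(1/\rho),$$
with $K$ independent of $i$. This is false for large $i$. ■

**Remark 1** We have not determined whether Theorem 3.1 holds for $d\ge3$. Its proof uses one complex variable in an essential way, and the constant $c_d$ of Theorem 2.1 is very small. There is a similar division for harmonic measure, between the planar theorem of Jones and Wolff [8] and Bourgain's gap [6].

**Remark 2** A linear change of variables extends all three theorems to norms given by an inner product. We make no claim for other norms, since Proposition 2.1 uses the fact that the Laplacian preserves radial functions.

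## 4 Some proofs

**Proof of Proposition 2.2** (**A**) For fixed $j$, the series
$$U(y,t)=\sum_{l\ge0}\frac{(-1)^lt^{2l}}{(2l)!}\Delta^{j+l}u(y)$$
converges locally uniformly, and $|U(y,t)|\le e^{|t|}u^*(y)$. Its Laplacian in $\mathbb R^{d+1}$ vanishes in the sense of distributions, so $U$ is harmonic. The derivative estimates for harmonic functions, on the ball with center $(x_Q,0)$ and radius $\Lambda R/2$, give
$$|\partial^\beta\Delta^ju(x_Q)|\le\Big(\frac{C|\beta|}{\Lambda R}\Big)^{|\beta|}e^{a(Q)+\Lambda R/2}$$
for every multi-index $\beta$. If $\Lambda$ is large, the Taylor series converges on $D(x_Q,6R)$ and is bounded there by $2e^{a(Q)+\Lambda R/2}\le e^{N(Q)}$. As $R$ is arbitrary, the extension is entire.

For the remaining parts we rescale $Q$ to $[-1/2,1/2)^d$ and first prove an integral estimate. Let $g$ be the supremum of the moduli of a locally uniformly bounded family of entire functions, with $g\le e^N$ on $D(0,6)$. Then $\Phi=\log^+g$ is continuous and plurisubharmonic. Put $\Phi_t(x)=\max_{D(x,t)}\Phi$. We claim that
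$$\int_{[-2,2]^d}(\Phi_t-\Phi)\,d\lambda\le CNt\log(2/t),\qquad0<t\le1.\tag{4.1}$$
Let $d=1$. By Jensen's formula, the Riesz measure $\sigma$ of $\Phi$ gives mass at most $CN$ to $\{|z|<4\}$. On this disc,
$$\Phi(z)=H(z)+\int_{|\zeta|<4}\log\Big|\frac{4(z-\zeta)}{16-\bar\zeta z}\Big|\,d\sigma(\zeta),$$
with $H$ harmonic and $0\le H\le N$. Thus, for $x\in[-2,2]$,
$$\Phi_t(x)-\Phi(x)\le CNt+\int_{|\zeta|<4}\log\Big(1+\frac t{|x-\zeta|}\Big)d\sigma(\zeta).$$
Integration in $x$ gives (4.1). For general $d$, take the maximum in one coordinate at a time. Each intermediate function is continuous and plurisubharmonic. Applying the case $d=1$ in the next coordinate, and adding the $d$ resulting inequalities, proves (4.1).

(**B**) Suppose that a subcube contains a point $x$ with $g(x)\le1$ and $M(2\rho)\ge4$, where $M(t)=\max_{D(x,t)}g$. The Schwarz lemma gives $M(2\rho)\le1+\frac12(M(4\rho)+1)$, and hence $M(4\rho)\ge\frac54M(2\rho)$. Every $y$ in this subcube then satisfies
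$$\Phi_{5\rho}(y)\ge\log M(4\rho)\ge\Phi(y)+\log\tfrac54.$$
By (4.1), there are at most $CN\rho^{1-d}\log(1/\rho)$ such subcubes. Taking $g=u^*$ proves (i).

For (ii), return to the original coordinates and take $g=|u-\kappa|/\eta$, with $\eta=(\kappa\rho R)^2/(2d)$. Then $g\le1$ on $F$. If $g<4$ on $D(x,2\rho R)$, Cauchy's inequality gives $|\Delta u(x)|<2d\eta/(\rho R)^2=\kappa^2$, so $x\notin F$. Every subcube that meets $F$ is therefore among those just counted. Since $\log g\le KN(Q)\log(1/\rho)$ on $D(x_Q,6R)$, assertion (ii) follows.

(**C**) Rescale again, and take $g=u^*$ and $N=N(Q)$. Frostman's lemma provides a probability measure $\nu$ on $\overline A$ with $\nu(B(y,t))\le Ct^{d-1/2}$. On $\overline A$ we have $\Phi=0$. For $t\le1/3$ and real $y\in D(x,t)$,
$$\Phi_{2t}(x)-\Phi_t(x)\le\Phi_{3t}(y)-\Phi(y).$$
Average over $y$, integrate in $x$, and use (4.1). This gives
$$\int(\Phi_{2t}-\Phi_t)\,d\nu\le CNt^{1/2}\log(2/t).$$
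Summing over $t=t_0/2,t_0/4,\dots$, we get $\int\Phi_{t_0}d\nu\le N/2$ for a small $t_0$ depending only on $d$. So $\Phi_{t_0}(x)\le N/2$ at some $x\in\overline Q$. Now $\Phi_2(x)\le N$, and $\Phi_t(x)$ is convex in $\log t$ by the three circles theorem. Hence $\Phi_1(x)\le(1-\gamma)N$, with $\gamma$ depending only on $d$. Since $Q\subset D(x,1)$, this proves (**C**). ■

**Proof of Proposition 3.1** Put $v_j(z)=(\Delta^ju)(x_Q+Rz)$, and rescale $S$ accordingly, so that it lies in the unit disc. The $v_j$ are real. With $\partial,\bar\partial$ the Wirtinger derivatives,
$$\partial\bar\partial v_j=(R/2)^2v_{j+1}.\tag{4.2}$$
Let $\Omega=B(0,5)$, $n=\lceil2N\rceil$ and $T=4n/\rho$. Let $m=\lceil C_1(R+\log T)\rceil$, where the absolute constant $C_1$ is chosen in Step 4. The constants $C$ that appear before this choice do not depend on it.

*Step 1: the polynomial.* Let $x_1,\dots,x_n\in S$ maximize $\prod_{i<k}|x_i-x_k|$ (Fekete points). The associated Lagrange polynomials $\ell_i$ satisfy $|\ell_i|\le1$ on $S$. Put $P(z)=c\prod_i(z-x_i)$, with $c>0$ chosen so that $\min_i|P'(x_i)|=1/2$.

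From $P(z)=P'(x_i)(z-x_i)\ell_i(z)$ we get $|P|\le1$ on $S$. From $|P'(x_i)|\le c2^{n-1}$ we get $c\ge2^{-n}$, so $|P|\ge2^n\ge e^N$ on $\partial\Omega$. Finally, $1/P=\sum_i1/(P'(x_i)(z-x_i))$ shows that $|P|\ge1/T$ on the closure of
$$\Omega'=\Omega\setminus\bigcup_i\overline B(x_i,\rho/2).$$
Define
$$w=\max(1,|P|),\qquad\|G\|=\sup_{\overline\Omega}|G|/w,\qquad W=\sup_j\|v_j\|<\infty.$$
We have to bound $W$.

Let $\Gamma$ be the union of $\partial\Omega$ and the discs $\overline B(x_i,\rho/2)$. We apply Cauchy's inequalities in $\mathbb C^2$, using the hypothesis on the discs and Proposition 2.2 (**A**) on $\partial\Omega$. For $p+q\le2m$ they give
$$|\partial^p\bar\partial^qv_j|\le Hw\ \text{ on }\Gamma,\qquad H:=4(2m)!\,(2/\rho)^{2m}.\tag{4.3}$$

*Step 2: derivatives in terms of $W$.* Any function $g$ that is smooth near $\overline{\Omega'}$ satisfies
$$\sup_{\Omega'}|g|\le\sup_{\partial\Omega'}|g|+C\sup_{\Omega'}|\bar\partial g|.$$
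To see this, subtract the Cauchy transform of $\mathbf 1_{\Omega'}\bar\partial g$ and use the maximum principle. (The Cauchy transform is a standard tool for planar elliptic equations; see for instance [10].) Taking $g=G/P$, we obtain for every smooth $G$
$$\|G\|\le T\sup_\Gamma|G|/w+CT\|\bar\partial G\|.\tag{4.4}$$

Let $1\le l\le m$ and $z_0\in\overline\Omega$, and consider
$$G(z)=\sum_{k=0}^{l-1}\frac{(\bar z_0-\bar z)^k}{k!}\,\bar\partial^k\partial^lv_j(z).$$
Then $G(z_0)=\partial^lv_j(z_0)$, and $|G|\le e^{10}Hw$ on $\Gamma$ by (4.3). The sum for $\bar\partial G$ telescopes, and (4.2) gives
$$\bar\partial G=\frac{(\bar z_0-\bar z)^{l-1}}{(l-1)!}\Big(\frac R2\Big)^{2l}v_{j+l},\qquad\|\bar\partial G\|\le R^{l+1}\frac{(5R)^{l-1}}{(l-1)!}W\le R^le^{6R}W.$$
By (4.4), $\|\partial^lv_j\|\le CTR^l(H+e^{6R}W)$. This also holds for $l=0$.

For $p\ge q$ we have $\partial^p\bar\partial^qv_j=(R/2)^{2q}\partial^{p-q}v_{j+q}$, and the case $p<q$ follows by conjugation. Hence
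$$\|\partial^p\bar\partial^qv_j\|\le CTR^m(H+e^{6R}W)\qquad(p+q=m).\tag{4.5}$$

*Step 3: a path to a zero of $P$.* Every $z_0\in\overline\Omega$ can be joined to some $x_i$ by an arc in $\overline\Omega$, of length at most $Cn$, on which $w\le w(z_0)$. To prove this we may assume $P(z_0)\ne0$. Lift the segment from $P(z_0)$ to $0$ through the branched covering $P$, starting at $z_0$. This gives a simple piecewise smooth arc that ends at a zero of $P$, and along which $|P|$ decreases.

For $|z|>1$ we have $\operatorname{Re}(zP'(z)/P(z))=\sum_i\operatorname{Re}(z/(z-x_i))>0$. So $|z|$ decreases along the arc whenever $|z|>1$, and the arc stays in $\overline\Omega$. It lies in the algebraic curve $\operatorname{Im}(P(z)/P(z_0))=0$, which meets almost every line at most $n$ times. By Crofton's formula its length is at most $Cn$.

*Step 4: $W$ in terms of derivatives.* Let
$$\Theta(z)=\sum_{p+q<m}\frac{(z_0-z)^p(\bar z_0-\bar z)^q}{p!\,q!}\,\partial^p\bar\partial^qv_j(z).$$
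Then $\Theta(z_0)=v_j(z_0)$, and $|\Theta(x_i)|\le e^{20}H$ by (4.3). In $\partial\Theta$ and $\bar\partial\Theta$ all terms cancel except those with derivatives of order $m$. Thus, on $\overline\Omega$,
$$|\partial\Theta|+|\bar\partial\Theta|\le2\,\frac{20^{m-1}}{(m-1)!}\,w\max_{p+q=m}\|\partial^p\bar\partial^qv_j\|.$$
Integrate along the arc of Step 3, divide by $w(z_0)$, and use (4.5). Taking the supremum over $z_0$ and $j$, we obtain
$$W\le e^{20}H+CnT\,\frac{(20R)^m}{(m-1)!}\,\big(H+e^{6R}W\big).$$
We have $(20R)^m/(m-1)!\le(40eR/m)^m$ and $n\le T$. If $C_1$ is large, the last term is therefore at most $\frac12(H+W)$, and so $W\le CH$. Finally $R\le N\le T$ and $1/\rho\le T$, whence
$$\log(CH)\le Cm\log T\le C\Big(R+\log\frac N\rho\Big)\log\frac N\rho.$$
Since $\sup_j|v_j|\le Ww$ on $\Omega$, the proposition follows on undoing the rescaling. ■
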